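# The Exact Efficiency Gain of Variable Selection That Never Loses to Full Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dropping instruments and spurious covariates reduces the variance of a treatment effect estimator, but dropping weak confounders with them causes bias. We determine how much of the reduction is available to an estimator whose mean squared error nowhere exceeds that of the regression on all covariates. We work in normal linear models for outcome and treatment, with an arbitrary design and $p/n\to\rho\in(0,1)$. The largest attainable proportional reduction at sparse models is a universal function of $\rho$ and of the reduction $\Gamma$ achieved by the oracle. It is the value of a four-dimensional normal problem, exceeds $0.815\rho$, and has exact order $\{\rho\Gamma\log(e\Gamma/\rho)\}^{1/2}$. We convert any selection method into an estimator that, for large $n$, has strictly smaller mean squared error than full adjustment at every parameter value. Wherever the selection is consistent, this estimator attains the largest reduction to within any given tolerance.

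## 1. Introduction

An analyst of observational data who adjusts for every measured covariate pays for this caution in two ways. Covariates that predict only the treatment remove useful variation from it (Brookhart et al., 2006). Covariates that predict nothing use up degrees of freedom, which matters to first order when their number is comparable to the sample size (Cattaneo et al., 2018).

Variable selection aims to recover these losses. Ertefaie et al. (2015) penalize the outcome and treatment models simultaneously, in order to exclude instruments while retaining weak confounders; Shortreed & Ertefaie (2017) pursue the same aim with an outcome-adaptive lasso. Their oracle properties are pointwise, and pointwise oracle properties come with poor worst-case risk (Leeb & Pötscher, 2008; Moosavi et al., 2023). The double selection of Belloni et al. (2014) is uniformly valid over sparse models, but it keeps the instruments and gives no protection against many weak confounders. Li & Müller (2021) allow dense confounding, subject to a bound supplied by the user. None of these methods guarantees that the analyst does at least as well as by adjusting for everything.

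Classical theory suggests that such a guarantee leaves nothing to gain. Given the treatment vector, the least squares estimator of one coefficient is admissible (Cohen, 1965), and with a fixed number of covariates it cannot be uniformly improved to first order (Hájek, 1972). The literature on a scalar target therefore trades gain under a restricted model against loss elsewhere (Hodges & Lehmann, 1952; Bickel, 1983; Armstrong et al., 2025). Averaging over a random design can change the conclusion. The closest results are those of Brown (1990), for an intercept when the regressors have known mean, and Spiess (2017), for an exogenous treatment; both settings exclude confounding. Andrews & Mikusheva (2026) obtain an inadmissibility result for two-stage least squares.

Our subject is the size of the improvement that selection can guarantee when confounding is unrestricted. We find the largest first-order gain at sparse models that is compatible with losing nowhere, and construct estimators that approach it. Without instruments, more than four fifths of the oracle's advantage can be kept. Part of the variance due to instruments can also be removed, by an amount governed by the number of spurious covariates. The improvement is possible only because the two models are used together.

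## 2. Preliminaries & Notation

### 2.1. The model

Let $X$ be a fixed $n\times p$ matrix of rank $p$; a random design is covered by conditioning. The treatment and outcome vectors satisfy

$$D=X\gamma+v,\qquad Y=\theta D+X\beta+\epsilon,$$

where $v\sim N(0,\tau^2I)$ and $\epsilon\sim N(0,\sigma^2I)$ are independent and all parameters are unknown. Covariate $j$ is

- (I) an *instrument* if $\gamma_j\ne0=\beta_j$;
- (II) a *confounder* if $\gamma_j\beta_j\neq0$;
- (III) an *outcome predictor* if $\beta_j\ne0=\gamma_j$;
- (IV) *spurious* otherwise.

Throughout, $p/n\to\rho\in(0,1)$, $m=n-p$, and $k\ge1$ satisfies $k\log n=o(n^{1/2})$.

Let $\Pi$ and $\Pi_T$ project onto the columns of $X$ and $X_T$. Write $Q_T=\Pi-\Pi_T$ and $z_\perp=(I-\Pi)z$. The full regression of $Y$ on $(D,X)$ gives the estimator $\hat\theta$ and residual sum of squares $s$. Put $W=|D_\perp|^2$ and $\nu=(s/W)^{1/2}$. The regression on $(D,X_T)$ gives $\hat\theta_T$, and $W_T=|(I-\Pi_T)D|^2$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $N$ denotes a standard normal variable.

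### 2.2. Gain and the oracle

The mean squared error of $\hat\theta$ is $V=\sigma^2/\{\tau^2(m-2)\}$. The *gain* of an estimator $\check\theta$ is $1-E(\check\theta-\theta)^2/V$. An estimator is *safe* if its gain is nonnegative at every value of $(\theta,\beta,\gamma,\sigma,\tau)$.

Let $U_0$ be the support of $\beta$ and $T_0$ the union of the supports of $\beta$ and $\gamma$. A parameter sequence is *sparse with instrument strength* $\omega<\infty$ if

$$|T_0|\le k,\qquad |(I-\Pi_{U_0})X\gamma|^2/(n\tau^2)\to\omega .$$

Along such a sequence, ideal double selection $\hat\theta_{T_0}$ has limiting gain $\rho$. The oracle $\hat\theta_{U_0}$, which also excludes the instruments, has limiting gain

$$\Gamma=\rho+\iota,\qquad \iota=(1-\rho)\,\omega/(1+\omega).$$

**Remark 1.** Sparsity describes only where a gain is sought. Safety is required everywhere, including at models in which every covariate is a weak confounder.

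Section 3 presents the estimator and the main theorems, and Section 4 discusses their scope. The Appendix contains the proofs.

## 3. Selection and Treatment Effect Estimation

### 3.1. Simultaneous statistics and a limit problem

Let $U\subset T$ be estimates of $U_0$ and $T_0$, and let $a=\{pm/(2n)\}^{1/2}$. Let $A$ be the $2\times2$ Gram matrix of

$$\{m/(pW)\}^{1/2}Q_TD,\qquad \{m/(ps)\}^{1/2}Q_T(Y-\hat\theta D).$$

This matrix records what the discarded covariates explain in both models. Define

$$Z_1=-\sqrt2\,aA_{12},\qquad Z_2=\frac{a(A_{11}-A_{22})}{\sqrt2},\qquad Z_3=\frac{a(A_{11}+A_{22}-2)}{\sqrt2},$$

$$Z_4=\frac{\hat\theta_T-\hat\theta_U}{\{(s/m)(W_T^{-1}-W_U^{-1})\}^{1/2}}.$$

These statistics lead to the following problem. Observe $Z\sim N(\xi,I_4)$, with

$$\xi\in\Xi=\{\xi\in\mathbb R^4:\xi_3\ge(\xi_1^2+\xi_2^2)^{1/2}\}.$$

For $u=(\rho^{1/2},0,0,\iota^{1/2})$ and measurable $f$, put

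$$r_u(f,\xi)=E_\xi\{u\cdot(Z-\xi)-f(Z)\}^2-|u|^2,$$

$$G(\rho,\iota)=\sup\{-r_u(f,0):\ r_u(f,\xi)\le0\text{ for all }\xi\in\Xi\}.$$

For smooth $f$, integration by parts gives $r_u(f,\xi)=E_\xi(f^2-2u\cdot\nabla f)$.

### 3.2. The role of the cone

The bias from discarding covariates is proportional to $\xi_1$, an inner product of their effects on treatment and outcome. The cone $\Xi$ expresses the Cauchy–Schwarz inequality: this bias cannot be large unless the discarded covariates also explain variance. When $p$ is proportional to $n$, the explained variance and the bias are measured with comparable precision. The mechanism resembles Stein's (1964) improvement of a variance estimator.

### 3.3. The estimator

Let $O$ be a uniformly distributed $n_1\times n$ matrix with orthonormal rows, where $n_1=o(n^{1/2})$. A *selector* is any rule that maps the reduced data $(OX,OD,OY)$ to sets $U\subset T$ with $|T|\le k$. The reduced data follow the same model, with $n_1$ observations. The selector is *consistent* along a sequence if $\mathrm{pr}(U=U_0,\ T\supset T_0)\to1$. All other statistics use the full data.

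The estimator combines two corrections to $\hat\theta$. The first applies nearly optimal rules from the limit problem. Let $\iota_j=j(1-\rho)/J$ and $u_j=(\rho^{1/2},0,0,\iota_j^{1/2})$. Let $b_0,\dots,b_{J-1}$ be a continuous partition of unity on $[0,1-\rho]$, with $b_j$ vanishing outside $[\iota_j,\iota_{j+2}]$. Put $\hat\iota=(1-\rho)(1-W_T/W_U)$ and

$$e=\nu m^{-1/2}\sum_j b_j(\hat\iota)\,f_j\big\{Z_1,Z_2,Z_3,\ (\iota_j/\hat\iota)^{1/2}Z_4+(1-\iota_j/\hat\iota)^{1/2}N\big\}.$$

Here $N$ is drawn independently, and the last argument is $N$ when $j=0$. The function $f_j$ is the smooth, compactly supported rule constructed for $u_j$ in Lemma 2. It depends on a scale parameter $L$.

The second correction turns asymptotic safety into exact safety. For a hypothesized effect $\kappa$, define a best-subset version of the statistic of Anderson & Rubin (1949),

$$x(\kappa)=a\left\{\frac{m\min_{|S|\le k}|Q_S(Y-\kappa D)|^2}{p\,|(Y-\kappa D)_\perp|^2}-1\right\}.$$

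Fix a nonincreasing $C^1$ function $g_0$ that is constant on $(-\infty,-2]$, equals $(1-y)^2/8$ on $[-1,1]$ and vanishes on $[1,\infty)$. Let $g(x)=L^{-1}g_0(x/L)$ and

$$h=\frac{a\nu}{\pi m}\int_0^\pi\sin2\alpha\; g\{x(\hat\theta-\nu\cot\alpha)\}\,d\alpha .$$

For $\delta\in(0,1)$, the estimator is

$$\tilde\theta=\hat\theta-\delta h-(1-\delta)e .$$

Averaging over $O$ and $N$ gives a nonrandomized estimator with no greater risk.

### 3.4. Main theorems

**Theorem 1 (Largest safe gain).** *Let $X$ be any sequence of designs of rank $p$, and let $\eta>0$.*

*(a) Suppose that $\sup E(\check\theta-\theta)^2/V\le1+o(1)$, the supremum being over all parameters. For each $\omega\ge0$ there is a sparse sequence with instrument strength $\omega$, with $\beta=0$ and $T_0\subset\{1\}$, along which the lower limit of the gain of $\check\theta$ is at most $G(\rho,\iota)+\eta$.*

*(b) The constants $J,\delta,L$ and the rules $f_j$ can be chosen, depending only on $\rho$ and $\eta$, so that the following hold.*

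- *(i) There is an $n_0$, independent of the design and the selector, such that for $n\ge n_0$,*
$$E(\tilde\theta-\theta)^2<E(\hat\theta-\theta)^2\quad\text{for every }(\theta,\beta,\gamma,\sigma,\tau).$$
- *(ii) Along every sparse sequence on which the selector is consistent, the lower limit of the gain of $\tilde\theta$ is at least $G(\rho,\iota)-\eta$.*

The bound in (a) applies even to estimators that are told which covariate is the instrument. The estimator in (b) needs to know neither the supports nor $\omega$, and a failure of the selector cannot make it unsafe.

**Theorem 2 (Size of the gain).** *Let $\Gamma=\rho+\iota$. Then*

$$\Big(\int\phi^2/\Phi\Big)^2\rho\ \le\ G(\rho,\iota)\ <\ \Gamma,\qquad \Big(\int\phi^2/\Phi\Big)^2=0.8157\ldots,$$

*and there are absolute constants $0<c<C$ such that*

$$c\{\rho\Gamma\log(\mathrm e\Gamma/\rho)\}^{1/2}\le G(\rho,\iota)\le C\{\rho\Gamma\log(\mathrm e\Gamma/\rho)\}^{1/2}.$$

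**Remark 2.** With $p/n\to1/3$, a safe estimator can reduce the mean squared error at sparse models by 27%. When $\Gamma/\rho$ exceeds an absolute constant, $G>\rho$, so a safe estimator outperforms even ideal double selection. As $\rho\to0$ the gain vanishes, however strong the instruments. Thus the spurious covariates are what make it possible to exclude instruments safely.

### 3.5. Summary of the procedure

1. Apply a selector to the reduced data to obtain $U\subset T$.
2. From the full data, compute $Z_1,\dots,Z_4$, $\hat\iota$ and the correction $e$.
3. Compute $h$, which does not involve the selector, and report $\tilde\theta$.

## 4. Discussion

We have determined the efficiency that selection can deliver to an analyst who refuses ever to do worse than full adjustment. The answer depends on the design only through the proportion of covariates and the strength of the instruments.

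The results have several limits. The treatment model is linear and normal, so the binary treatment used by Ertefaie et al. (2015) is not covered. The threshold $n_0$ is not explicit, and $h$ requires best-subset searches. We have characterized $G$ and found its order, but have no closed form for it. The guarantee concerns mean squared error averaged over the treatment vector; it does not hold conditionally on that vector, and it makes no claim about confidence intervals.

## Appendix

### A.1. The limit problem

Call $f$ *feasible* if $r_u(f,\cdot)\le0$ on $\Xi$. A feasible $f$ satisfies $E_\xi f^2\le4|u|^2$ on $\Xi$.

**Lemma 1.** *(a) If $u_l\to u$ and $\limsup_l\sup_\Xi r_{u_l}(f_l,\cdot)\le0$, then some feasible $f$ has $r_u(f,0)\le\liminf_l r_{u_l}(f_l,0)$.*

*(b) For $\rho>0$, $G$ is homogeneous of degree one, nondecreasing in each argument, and continuous in $\iota\geq0$.*

*Proof.* (a) The $f_l$ are eventually bounded in each $L^2(P_\xi)$, so replacing $u_l$ by $u$ changes the risks by $o(1)$. Take a subsequence that attains the lower limit and converges weakly in $L^2(P_0)$. Each $r_u(\cdot,\xi)$ is convex and, by Fatou's lemma, lower semicontinuous on that space. It is therefore weakly lower semicontinuous.

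(b) Homogeneity follows by scaling $f$. For $\rho'\ge\rho$ and $\iota'\ge\iota$, multiply $(Z_1,Z_2,Z_3)$ by $(\rho/\rho')^{1/2}$ and $Z_4$ by $(\iota/\iota')^{1/2}$, and add independent noise to restore unit variances. The new mean lies in $\Xi$, and the new vector has covariance $u$ with $u'\cdot Z$. So every feasible rule for $u$ can be reproduced for $u'$, and Jensen's inequality removes the randomization. This proves monotonicity.

Consequently $G(\rho,\iota)\le G(\rho,\iota')\le(\iota'/\iota)G(\rho,\iota)$ for $0<\iota\le\iota'$. Continuity at $\iota=0$ follows from monotonicity and (a). ∎

*Proof of Theorem 2.* Let $\lambda=\phi/\Phi$, the correction used by Katz (1961) for a nonnegative mean. Since $\lambda'=-\lambda(x+\lambda)$, integration by parts gives

$$E(\lambda^2+2\lambda')(\mu+N)=-\mu E\lambda(\mu+N).$$

The variables $x_\pm=(Z_3\pm Z_1)/\sqrt2$ are independent and have nonnegative means. Hence $f_*=(\rho/2)^{1/2}\{\lambda(x_-)-\lambda(x_+)\}$ satisfies

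$$r_u(f_*,\xi)\le-\rho E_\xi\{\lambda(x_+)\lambda(x_-)\}.\tag{1}$$

Taking $\xi=0$ gives the first lower bound. If $G=\Gamma$, Lemma 1(a) gives a feasible $f$ equal to $u\cdot z$ almost everywhere. Its risk is unbounded on $\Xi$, a contradiction.

For the order of $G$, these bounds and homogeneity reduce the problem to $\iota=1$ and small $\rho$.

*Lower bound.* For $\Lambda\ge1$, let

$$q(z)=\arctan z+\int_0^\Lambda(1-t/\Lambda)\,\mathrm e^{t^2/2}\,t^{-1}\sin(tz)\,dt.$$

Separating the sine integral and integrating the remainder by parts shows that $|q(z)|\le C+C\mathrm e^{\Lambda^2}/(1+|z|)$. Therefore

$$Eq^2(\mu+N)\le C+\frac{C\mathrm e^{2\Lambda^2}}{1+\mu^2},\qquad Eq'(\mu+N)\ge\frac c{1+\mu^2}+\frac{1-\cos\Lambda\mu}{\Lambda\mu^2}.$$

Let $\chi=\chi_0(x_+)^2\chi_0(x_-)^2$, where $0\le\chi_0\le1$ is a fixed smooth bump. Pointwise,

$$f_*^2\chi+\rho(\partial_1\chi)^2/\chi+\rho\chi\le C\rho\,\lambda(x_+)\lambda(x_-).$$

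Take $f=f_*+\varepsilon\chi q(z_4)$. Apply Young's inequality to the cross terms $2\varepsilon f_*\chi q$ and $2\varepsilon\rho^{1/2}q\,\partial_1\chi$. With (1), this gives

$$r_u(f,\xi)\le E_\xi\chi\cdot\{-c\rho+E(C\varepsilon^2q^2-2\varepsilon q')(\xi_4+N)\}.$$

Choose $\varepsilon=c'\rho^{1/2}$ with $c'$ small, and $\mathrm e^{2\Lambda^2}=\varepsilon^{-1/2}$. For small $\rho$, the expression in braces is at most $-2\varepsilon(1-\cos\Lambda\xi_4)/(\Lambda\xi_4^2)$. So $f$ is feasible and $-r_u(f,0)\ge c\varepsilon\Lambda\ge c\{\rho\log(1/\rho)\}^{1/2}$.

*Upper bound.* Let $f$ be feasible with $-r_u(f,0)=G$, and restrict attention to $\xi=(0,0,0,\mu)$. Then $u\cdot Z-f(Z)$ is a randomized estimator of $\mu$ from $Z_4$. Its risk is at most $1+\rho$, and equals $1+\rho-G$ at zero.

Give $\mu$ a prior on the lattice $b\mathbb Z$, with $b^{-2}=\log(1/\rho)$ and masses proportional to $\exp(-\rho\mu^2/2)$. The mass at zero is at least $cb\rho^{1/2}$. By Poisson summation, the marginal density is proportional to the $N(0,1+1/\rho)$ density multiplied by

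$$1+2\sum_{l\ge1}\exp\Big\{-\frac{2\pi^2l^2}{b^2(1+\rho)}\Big\}\cos\frac{2\pi lz}{b(1+\rho)} .$$

This factor is $1+O(\rho)$ and has derivative $O(\rho)$, so the marginal has Fisher information $O(\rho)$. The Bayes risk is one minus this information (Brown, 1971). Hence $1-C\rho\le1+\rho-cb\rho^{1/2}G$, as required. ∎

Write $F_L(\mu)=\mathrm{pr}(|\mu+N|\le L/2)$, which is decreasing for $\mu\ge0$.

**Lemma 2.** *Given $u$ with $|u|\le1$ and $\eta>0$, there is a $C$ such that, for every sufficiently large $L$, some smooth compactly supported $f$ satisfies*

$$r_u(f,0)\le-G(\rho,\iota)+\eta,\qquad r_u(f,\xi)\le CL^{-3}F_L(\xi_3)\quad(\xi\in\Xi),$$

*and vanishes unless $\{z_3+(z_1^2+z_2^2)^{1/2}\}/\sqrt2\le L/4$.*

*Proof.* Let $f^*$ be feasible and optimal, and let $e_3$ be the third coordinate vector. Let $f^\circ(z)$ be the average of $f^*(z+y)$ under a smooth density on the ball $|y-4\varepsilon e_3|\le\varepsilon$. By Jensen's inequality, $r_u(f^\circ,\xi)\le0$ whenever $\mathrm{dist}(\xi,\Xi)\le\varepsilon$.

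For $\varepsilon\le1$ these balls lie in the convex hull of finitely many fixed points of $\Xi$. Dominated convergence therefore gives $r_u(f^\circ,0)\le-G+\eta/2$ for small $\varepsilon$. Fix such an $\varepsilon$.

Put $H=1+(f^\circ)^2+|\nabla f^\circ|^2$. The bound $E_\xi (f^*)^2\le4$ shows that $E_\xi H\le C$ within distance $\varepsilon$ of $\Xi$, and that $H(z)\le C\exp\{\mathrm{dist}(z,\Xi)^2\}$. Shifting $\xi$ along the coordinate axes gives

$$E_\xi\{H\exp(c|Z-\xi|)\}\le C\qquad\text{if }\mathrm{dist}(\xi,\Xi)\le\varepsilon/2.\tag{2}$$

Let $B=L^{1/4}$ and $t(z)=\exp\{-(z_3+B)/L^{1/2}\}$. Choose two smooth cutoffs with values in $[0,1]$ and gradients bounded independently of $L$:

- $\chi_1$ equals one on $\mathcal K=\{\mathrm{dist}(z,\Xi)\le B-1,\ z_3\le L/8-1\}$ and vanishes outside $\{\mathrm{dist}(z,\Xi)\le B,\ z_3\le L/8\}$;
- $\chi_2$ has compact support in $\mathbb R$ and $\chi_2(0)=1$.

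Set $f=t\chi_1\chi_2(z_4/L^3)f^\circ$. The support condition holds for large $L$.

On the support of $f$ we have $t\le1$, and $u\cdot\nabla t=0$ everywhere. Hence

$$f^2-2u\cdot\nabla f\le t\chi_2(\xi_4/L^3)\{(f^\circ)^2-2u\cdot\nabla f^\circ\}+CtH\{L^{-3}(1+|z-\xi|)+1(z\notin\mathcal K)\}.$$

Multiplication by $t$ turns $P_\xi$ into $t(\xi)\mathrm e^{1/(2L)}P_{\xi'}$, where $\xi'=\xi-L^{-1/2}e_3$. If $\xi_3\le L/16$, then $z\notin\mathcal K$ requires $|z-\xi|\ge B-1$. Otherwise $t(\xi)\le\exp(-L^{1/2}/16)$. Thus (2) yields

$$r_u(f,\xi)\le\chi_2(\xi_4/L^3)\,t(\xi)\,\mathrm e^{1/(2L)}\,r_u(f^\circ,\xi')+CL^{-3}.$$

The first term is nonpositive, and at $\xi=0$ it tends to $r_u(f^\circ,0)$. This proves the first claim, and the second for $\xi_3\le L/2$. For $\xi_3>L/2$, the pointwise bound on $H$ gives

$$r_u(f,\xi)\le C\mathrm e^{B^2}\,\mathrm{pr}(|\xi_3+N|\le L/8)\le C\mathrm e^{B^2-cL^2}F_L(\xi_3).\qquad∎$$

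### A.2. Exact risk bounds

For a correction $e$, write $\Delta(e)=E(\hat\theta-e-\theta)^2/V-1$. Given $(T,U)$, our statistics are equivariant under adding multiples of $D$ to $Y$ and rescaling either vector. Since the selector is arbitrary, we may take $\theta=0$ and $\sigma=\tau=1$. Terms $o(1)$ are uniform in the design, the parameters and the selector. Define

$$\mu(\psi)=\frac ap\min_{|S|\le k}|Q_S(X\gamma\cos\psi+X\beta\sin\psi)|^2,$$

and let $\bar\mu$ be the smallest median of $\mu(\psi)$ for $\psi$ uniform on $(0,\pi)$.

**Lemma 3.** *Fix a sufficiently large $L$. There are a constant $c_0>0$, depending only on $\rho$, and a quantity $\mathcal J>0$, depending on $n$, the design and the parameters, such that the following hold for large $n$.*

*(a) $\Delta(h)\le-c_0\mathcal J$.*

*(b) For bounded $\bar\mu$, $\mathcal J\ge c_0L^{-2}F_L(\bar\mu)-o(1)$.*

*(c) Given $C_1,\eta>0$, there is a $\mu_0$ such that, when $\bar\mu\ge\mu_0$, we have $\Delta(e)\le\eta\mathcal J$ for every statistic $e$ that satisfies $|e|\le C_1\nu m^{-1/2}$ and vanishes unless $\sup_\kappa x(\kappa)\le L/4$.*

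*Proof.* **Step 1: integration by parts.** Given $D$ and $\Pi Y$, the variables $\hat\theta\sim N(0,1/W)$ and $s\sim\chi^2_{m-1}$ are independent, and the numerator of $x(\kappa)$ is fixed. Thus

$$E(\hat\theta h)=E(W^{-1}\partial h/\partial\hat\theta),\qquad E(sH)=E\{(m-1)H+2s\,\partial H/\partial s\}.$$

To differentiate, change variables to $\kappa=\hat\theta-\nu\cot\alpha$. Then $d\alpha=\nu^{-1}\sin^2\alpha\,d\kappa$ and $|(Y-\kappa D)_\perp|^2=s/\sin^2\alpha$. At fixed $\kappa$,

$$\nu\frac{\partial\alpha}{\partial\hat\theta}=-\sin^2\alpha,\qquad \nu\frac{\partial x}{\partial\hat\theta}=-(a+x)\sin2\alpha,$$

$$2s\frac{\partial\alpha}{\partial s}=\sin\alpha\cos\alpha,\qquad 2s\frac{\partial x}{\partial s}=-2(a+x)\sin^2\alpha.$$

Since $(\sin2\alpha\sin^2\alpha)'\le\tfrac32\sin^22\alpha$,

$$\frac{\partial h}{\partial\hat\theta}\ge\frac a{\pi m}\int\sin^22\alpha\,\{(a+x)|g'|-\tfrac32g\}\,d\alpha .$$

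Jensen's inequality gives $h^2\le(a/m)^2sH/W$ with $H=\pi^{-1}\int\sin^22\alpha\,g^2\,d\alpha$. The same derivatives give

$$2s\,\partial H/\partial s\le\pi^{-1}\int\sin^22\alpha\,\{3g^2+4(a+x)g|g'|\}\,d\alpha.$$

Because $a\asymp n^{1/2}$ and $g'$ vanishes outside $[-2L,L]$, we obtain

$$V\Delta(h)\le\frac p{2\pi n}E\Big[W^{-1}\int\sin^22\alpha\,\{g^2-2|g'|+o(1)(g+|g'|)\}\,d\alpha\Big].\tag{3}$$

**Step 2: a fixed direction.** Put $\kappa=-\cot\psi$, $P=D\cos\psi+Y\sin\psi$ and $R=|P_\perp|$. The vector $P$ is normal with identity covariance, $R^2\sim\chi^2_m$ is independent of $\Pi P$, and $x(\kappa)$ is a function of $P$.

The components of $D_\perp$ along and orthogonal to $P_\perp$ are

$$d_1=R\cos\psi-\zeta_1\sin\psi,\qquad d_2=\zeta_2\sin\psi,$$

where $\zeta_1\sim N(0,1)$ and $\zeta_2^2\sim\chi_{m-1}^2$ are independent of each other and of $P$. Also $W=d_1^2+d_2^2$, $\sin^22\alpha=4d_1^2d_2^2/W^2$ and $d\alpha/d\psi=\zeta_2/R$. For any bounded $\ell$, therefore,

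$$E\Big\{W^{-1}\!\int\sin^22\alpha\;\ell(x)\,d\alpha\Big\}=\int_0^\pi J_\psi[\ell]\,d\psi,$$

where

$$J_\psi[\ell]=E\{w(R)\ell(x)\},\qquad w(R)=E\Big(\frac{4d_1^2d_2^2\zeta_2}{RW^3}\,\Big|\,R\Big).$$

Define $\mathcal J=m\int_0^\pi J_\psi[|g'|]\,d\psi$.

Let $\mathcal D^2=R^2\cos^2\psi+m\sin^2\psi$ and $\Theta=2+(2\zeta_1^2+m)/\zeta_2^2+2(\zeta_1^2+\zeta_2^2)/m$. Then $\mathcal D^2/\Theta\le W\le\Theta\mathcal D^2$, and each fixed moment of $\Theta$ is bounded for large $m$. Differentiating under the expectation shows that both $w$ and $|Rw'|$ are at most a constant multiple of

$$(R^2\cos^2\psi+\sin^2\psi)\,m^{3/2}\sin^2\psi\,/(R\mathcal D^6).$$

Restricting to $|\zeta_1|\le1$ and $m/2\le\zeta_2^2\le2m$ bounds $w$ below by a multiple of the same expression. Hence, uniformly in $R$ and $\psi$,

$$|Rw'(R)|\le Cw(R),\qquad m\,w(m^{1/2})\ge c\sin^22\psi.\tag{4}$$

In particular $w(R)/w(m^{1/2})\to1$ in $L^2$.

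**Step 3: near and far directions.** Write $P=EP+\zeta$. By a union bound, with probability tending to one, all $|S|\le k$ satisfy

$$|\Pi_S\zeta|^2\le Ck\log n,\qquad |\zeta\cdot Q_SEP|\le C|Q_SEP|(k\log n)^{1/2}.$$

Expanding $|Q_SP|^2$ and minimizing over $S$ gives

$$x=\mu(\psi)+N_n+o_p\{1+\mu(\psi)\},\tag{5}$$

where $N_n=a(|\Pi\zeta|^2/p-R^2/m)$ converges in law to $N$.

For bounded $\mu=\mu(\psi)$ and bounded continuous $\ell$, it follows that $J_\psi[\ell]/w(m^{1/2})=E\ell(\mu+N)+o(1)$. On $[-L,\infty)$ we have $g^2\le|g'|/2$. Below $-L$ we have $g^2\le CL^{-2}$, and on $[-L/2,L/2]$ we have $|g'|\ge L^{-2}/8$. Since $\Phi(-L-\mu)/F_L(\mu)\to0$ uniformly in $\mu\ge0$ as $L\to\infty$, for large $L$

$$E(g^2-2|g'|)(\mu+N)\le-\tfrac54E|g'|(\mu+N),\qquad E|g'|(\mu+N)\ge L^{-2}F_L(\mu)/8.\tag{6}$$

For large $\mu$ we use the Gaussian isoperimetric inequality (Borell, 1975). With the co-area formula, it states that a nonnegative $W^{1,1}$ function $f$ of $P$ with $\mathrm{pr}(f>0)\le\varepsilon$ satisfies

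$$E|\nabla f|\ge\lambda_\varepsilon Ef,\qquad \lambda_\varepsilon=\phi\{\Phi^{-1}(\varepsilon)\}/\varepsilon .$$

Here $\lambda_\varepsilon\to\infty$ as $\varepsilon\to0$.

Take $f=Rw(R)g(x)$. The function $\min_S|Q_SP|$ is 1-Lipschitz, so $|\nabla x|\le Cm^{1/2}/R$ where $g'\ne0$. By (4),

$$E|\nabla f|\le CJ_\psi[g]+Cm^{1/2}J_\psi[|g'|].$$

For fixed $\Pi P$, $g(x)$ is nondecreasing in $R$. Chebyshev's association inequality, under the law of $R$ weighted by $w$, gives $Ef\ge cm^{1/2}J_\psi[g]$. Therefore

$$J_\psi[g]\le C\lambda_\varepsilon^{-1}J_\psi[|g'|]\qquad\text{if }\mathrm{pr}(x<L)\le\varepsilon,\tag{7}$$

for small $\varepsilon$ and large $n$. By (5), the condition holds once $\mu(\psi)$ and $n$ are large enough.

Use (7) for large $\mu(\psi)$ and (6) for the remaining directions. In both cases, $J_\psi$ applied to the expression in braces in (3) is at most $-J_\psi[|g'|]$. This proves (a).

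The set where $|\sin2\psi|\ge1/2$ has measure $2\pi/3$. It therefore meets each of $\{\mu\le\bar\mu\}$ and $\{\mu\ge\bar\mu\}$ in measure at least $\pi/6$. Integrating over the first intersection and using (4) and (6) proves (b).

**Step 4: proof of (c).** Fix $\psi$ in the second intersection. We have $W\ge\zeta_2^2\sin^2\psi$, $s\le R^2/\sin^2\psi$ and

$$W\hat\theta=(R^2-\zeta_1^2-\zeta_2^2)\sin\psi\cos\psi+R\zeta_1\cos2\psi.$$

Hence $E(m\hat\theta^2+s/W\mid P)\le C\{1+(R^2-m)^2/m\}$. By (4),

$$\Delta(e)\le C\,E\{(m\hat\theta^2+s/W)1(e\ne0)\}\le Cm\,E\{w(R)B(R)1(x\le L/4)\},$$

where

$$B(R)=\{1+(R^2-m)^2/m\}(Rm^{-1/2}+m^{1/2}/R)^C.$$

Bound $B$ by $C\exp\{(R^2-m)/m^{1/2}\}+B_-(R)$, where $B_-$ is nonincreasing with bounded second moment. The association inequality bounds the contribution of $B_-$ by $CmJ_\psi[1(x\le L/4)]$.

Up to a bounded constant, the exponential factor rescales $R^2$ by $(1-2m^{-1/2})^{-1}$. This changes $w$ by a bounded factor and raises the threshold for $x$ by at most $\sqrt2+o(1)$. Thus

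$$\Delta(e)\le CmJ_\psi[1(x\le L/2)]\le CmJ_\psi[g].$$

Apply (7) and average over $\psi$ in the intersection. The resulting multiple of $\mathcal J$ is arbitrarily small when $\mu_0$ and $n$ are large. ∎

### A.3. The selected correction

**Lemma 4.** *For the correction $e$ of Section 3.3, there are random $\iota^\circ\in[0,1-\rho]$ and $\xi^{(j)}\in\Xi$, with $\xi_3^{(j)}\ge\bar\mu$, such that*

$$\Delta(e)\le E\sum_jb_j(\iota^\circ)\,r_{u_j}(f_j,\xi^{(j)})+o(1).$$

*Along a sparse sequence on which the selector is consistent, $\iota^\circ\to\iota$ in probability, and every $\xi^{(j)}$ is zero with probability tending to one.*

*Proof.* Condition on $\mathcal H=\sigma(O,Ov,O\epsilon,\Pi_Tv)$. This fixes $T$, $U$, the vector $D_I=(\Pi_T-\Pi_U)D$ and its direction $q$. Put $\omega^\circ=|D_I|^2/n$ and $\iota^\circ=(1-\rho)\omega^\circ/(1+\omega^\circ)$. With $M=(X\gamma,X\beta)$, define

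$$K=\frac apM^{\top}Q_TM,\qquad(\xi_1,\xi_2,\xi_3)=\Big(-\sqrt2K_{12},\ \frac{K_{11}-K_{22}}{\sqrt2},\ \frac{K_{11}+K_{22}}{\sqrt2}\Big).$$

Positive semidefiniteness of $K$ is exactly the cone constraint. Moreover $\mu(\psi)+\mu(\psi+\pi/2)\le\sqrt2\,\xi_3$, so $\bar\mu\le\xi_3$.

The conditioning fixes components of $v$ and $\epsilon$ in subspaces of dimension at most $n_1+k$. These components have squared norm $o_p(n^{1/2})$. Replacing them by fresh normal components changes the quadratic and bilinear forms of $(v,\epsilon)$ in $Q_T$ and $I-\Pi$ by $o_p(n^{1/2})$.

Concentration for random projections and a union bound give $|Oz|^2\le C(n_1+k\log n)|z|^2/n$ for all $z$ spanned by $k$ columns of $X$, with probability tending to one. Hence the replacement changes $q\cdot\epsilon$ by $o_p(1)$. In computing limits we may therefore treat $(I-\Pi_T)v$, $(I-\Pi_T)\epsilon$ and $q\cdot\epsilon$ as independent standard normal noise.

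Argue along subsequences. If $\xi_3\to\infty$, then $Z_3\to\infty$ in probability, and both sides of the asserted conditional bound tend to zero. If $\xi_3$ is bounded, expansion of $A$ gives

$$A-I=\frac{(v,\epsilon)^\top Q_T(v,\epsilon)}p-\frac{(v,\epsilon)^\top(I-\Pi)(v,\epsilon)}m+\frac Ka+o_p(n^{-1/2}).$$

Let $\zeta=n^{-1/2}v^\top(I-\Pi_T)\epsilon$. By the central limit theorem, $Z_i-\xi_i$ for $i\le3$, $\zeta$ and $q\cdot\epsilon$ are asymptotically independent standard normal variables. Also,

$$m^{1/2}\hat\theta=\rho^{1/2}(Z_1-\xi_1)+(1-\rho)^{1/2}\zeta+o_p(1),\qquad \nu\to1,\qquad\hat\iota-\iota^\circ\to0.$$

Directly from its definition,

$$Z_4=\frac{|D_I|\hat\theta_T-q\cdot Y}{\{(s/m)W_U/W_T\}^{1/2}} .$$

It follows that

$$Z_4=\xi_4+\frac{(\omega^\circ)^{1/2}\zeta-q\cdot\epsilon}{(1+\omega^\circ)^{1/2}}+o_p(1+|\xi_4|),\qquad \xi_4=\frac{(\omega^\circ/n)^{1/2}\,pK_{12}/a-q\cdot X\beta}{(1+\omega^\circ)^{1/2}}.$$

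When $D_I=0$, the statistic $Z_4$ is not used and we set $\xi_4=0$.

Thus the argument of each active $f_j$ is asymptotically $N(\xi^{(j)},I_4)$, with $\xi^{(j)}=(\xi_1,\xi_2,\xi_3,(\iota_j/\iota^\circ)^{1/2}\xi_4)$. The last coordinate is read as zero when $j=0$. The limiting covariance of this argument with $m^{1/2}\hat\theta$ is $u_j$. If $|\xi_4|\to\infty$, the terms with $j\ge1$ vanish by compact support.

Convexity in the weights $b_j$, and uniform integrability of $m\hat\theta^2+\nu^2$, give the bound. Under correct selection, $K=0$, $q\cdot X\beta=0$ and $\omega^\circ\to\omega$. ∎

### A.4. Proof of Theorem 1

**Part (b).** By Lemma 1(b), choose $J$ so that $G(\rho,\cdot)$ varies by at most $\eta/4$ on each $[\iota_j,\iota_{j+2}]$. Take $\delta=\min(\eta/4,1/2)$. Apply Lemma 2 to each $u_j$ with tolerance $\eta/4$, and let $C$ be the largest of the resulting constants. Choose a common $L$ large enough for Lemmas 2 and 3, with $CL^{-1}<\delta c_0^2/2$. By convexity,

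$$-\mathrm{gain}(\tilde\theta)\le\delta\Delta(h)+(1-\delta)\Delta(e).\tag{8}$$

Taking $S=T$ in the definition of $x$ gives

$$x(\hat\theta-\nu\cot\alpha)\le(Z_3+Z_2\cos2\alpha-Z_1\sin2\alpha)/\sqrt2 .$$

By Lemma 2, $e$ therefore vanishes unless $\sup_\kappa x(\kappa)\le L/4$. Also $|e|\le C_1\nu m^{-1/2}$. Lemma 3(c) supplies a $\mu_0$ such that, for $\bar\mu\ge\mu_0$ and large $n$, the right side of (8) is at most $-\delta c_0\mathcal J/2<0$.

For $\bar\mu\le\mu_0$, Lemmas 2, 3 and 4 bound the right side of (8) by

$$(-\delta c_0^2L^{-2}+CL^{-3})F_L(\bar\mu)+o(1).$$

This is negative for large $n$, because $F_L(\bar\mu)\ge F_L(\mu_0)>0$. Assertion (i) follows.

Along a sparse sequence with consistent selection, Lemma 4 gives $\limsup\Delta(e)\le-G(\rho,\iota)+\eta/2$. Since $\Delta(h)\le0$ and $G\le1$, inequality (8) proves (ii).

**Part (a).** Use an orthonormal basis of $\mathbb R^n$ whose first vector is proportional to the first column of $X$ and whose first $p$ vectors span the columns of $X$. For a symmetric $2\times2$ matrix $H$, put

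$$\theta=n^{-1/2}H_{12},\qquad\tau^2=1+n^{-1/2}H_{11},\qquad\sigma^2=1+n^{-1/2}H_{22}.$$

Let the first coordinates of $(X\gamma,X\beta)$ be $((n\omega)^{1/2},b)$. Draw coordinates $2,\dots,p$ independently from $N_2(0,K/a)$, with $K$ positive semidefinite. The hypothesis bounds the risk of $\check\theta$ under each of these mixtures by $V\{1+o(1)\}$. When $K=0$ and $b=0$, the sequence is sparse and of the form stated in the theorem.

Under the mixture, the data comprise the first coordinate and two independent bivariate normal samples. The samples have sizes $p-1$ and $m$, and covariance matrices $I+n^{-1/2}H+K/a+O(n^{-1})$ and $I+n^{-1/2}H+O(n^{-1})$. This experiment is locally asymptotically normal in $(H,K,b)$. Its central sequence consists of the two sample second-moment matrices and the first coordinate of $Y$.

The expansions in Lemma 4, with $T=\{1\}$ and $U=\varnothing$, give linear coordinates $(Z,Z^\circ)$ for the seven-dimensional limit experiment:

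- $Z\sim N(\xi,I_4)$, where $\xi$ ranges over $\Xi$ as $(K,b)$ varies.
- $Z^\circ$ is an independent normal three-vector, consisting of the limits of $m^{1/2}\hat\theta_\varnothing$ and the two standardized pooled variances. For each $\xi$, its mean ranges over $\mathbb R^3$ as $H$ varies.
- $Z_1^\circ$ has mean $\vartheta-u\cdot\xi$ and variance $1-\Gamma$, where $\vartheta=\lim m^{1/2}\theta$.

Suppose that the lower limit of the gain exceeds $G+\eta$ at $K=0$, $b=0$ for every $H$. In a locally asymptotically normal experiment, every tight sequence of statistics has a subsequence whose limit laws are those of a randomized statistic in the limit experiment (van der Vaart, 1998, Chapters 7 and 9). Fatou's lemma and Jensen's inequality then give an estimator

$$Z_1^\circ+u\cdot Z-f(Z,Z^\circ)$$

of $\vartheta$ with risk at most $1$ everywhere, and at most $1-G-\eta$ whenever $\xi=0$. Its error is $N^\circ+u\cdot(Z-\xi)-f$, where $N^\circ=Z_1^\circ-EZ_1^\circ$.

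For each $\xi$, give $EZ^\circ$ the prior $N(0,lI_3)$. The marginal law of $Z^\circ$ is then free of $\xi$, and $E(N^\circ\mid Z^\circ)\to0$ in $L^2$ as $l\to\infty$. Since $u\cdot(Z-\xi)-f$ has second moment at most $4$, its cross term with $N^\circ$ tends to zero uniformly in $\xi$.

Let $f_l(z)$ be the average of $f(z,Z^\circ)$ over this marginal law. Jensen's inequality gives

$$\sup_\Xi r_u(f_l,\cdot)\le o(1),\qquad r_u(f_l,0)\le-G-\eta+o(1).$$

By Lemma 1(a), some feasible rule has $-r_u(\cdot,0)\ge G+\eta$, contradicting the definition of $G$. ∎
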